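# Finite Termination of Leapfrog for Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leapfrog algorithm of Kaya and Noakes improves a feasible trajectory by solving optimal control subproblems over short time intervals. We determine how far it can be accelerated by choosing these intervals freely, subject only to a bound $h$ on their length. For coercive single-input linear-quadratic problems of order $n\ge2$, with fixed terminal time and fixed end states, there is a list of $O(h^{-(2n+1)})$ intervals which takes every feasible trajectory *exactly* to the optimal one. This order is sharp: it is needed merely to halve the error of any given non-optimal trajectory. For $n=1$ and small $h$ no terminating list exists, and reducing the error by a factor $\epsilon$ takes $\Theta(h^{-3}\log(1/\epsilon))$ subproblems. For smooth nonlinear single-input problems of order $n\ge2$, near a solution with coercive second variation, we obtain quadratic convergence with fixed intervals, and finite termination with intervals depending on the initial trajectory. The terminating lists are shown to exist by a topological argument.

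**Key words:** Optimal control, leapfrog algorithm, dynamic partitioning, finite termination, lower bounds, Schwarz methods.

## 1 Introduction

Methods which split a boundary-value problem into smaller ones either reach the solution after finitely many steps or approach it in the limit. The leapfrog algorithm, introduced by Noakes [11] for geodesics and extended to optimal control by Kaya and Noakes [7], has been studied as a method of the second kind. It repeatedly replaces a short piece of a feasible trajectory by the optimal piece with the same end states. Only states are passed from one subproblem to the next.

Kaya and Noakes observe that the iterations become slow near a solution, and that with a fixed number $q>2$ of subdivisions they usually do not terminate. They permit other positions for the junctions and suggest *dynamic partitioning*, in which junctions are added and removed locally [7, Sections 3 and 6.2]. Their computation is finished by reducing $q$ to 2, that is, by solving the original problem in one piece. We ask what dynamic partitioning can achieve when the subproblems have to stay short.

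The later analyses known to us concern linear convergence. Sutti and Vandereycken [13] treat leapfrog as a nonlinear Gauss–Seidel method, and Sutti and Vanzan [14] as a Schwarz method. Zhang and Noakes [15] estimate its rate for geodesics. Linear rates for related overlapping schemes in optimal control are given in [10, 16]. Terminating domain decomposition methods are known [2, 5], but they rely on other transmission conditions. We keep the subproblems of leapfrog unchanged and choose only their intervals.

We consider single-input problems of order $n$ on $[0,1]$, with unconstrained control, fixed end states and a coercive second variation. All subproblems have duration at most $h$. The results are as follows.

- For linear-quadratic problems with $n\ge2$, one list of $O(h^{-(2n+1)})$ subproblems gives the exact solution from every feasible trajectory (Theorem 5.1).
- For the same problems, every non-optimal trajectory needs $\Omega(h^{-(2n+1)})$ subproblems to halve its error, however they are chosen (Theorem 5.2). So solving exactly has the same order of cost as halving the error.
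- For linear-quadratic problems with $n=1$ and small $h$, the worst-case cost of reducing the error by a factor $\epsilon\le1/4$ is $\Theta(h^{-3}\log(1/\epsilon))$ (Theorem 5.3).
- For linear-quadratic problems with $n\ge2$, termination is also possible using only ordinary left-to-right sweeps, if the partition may be changed between sweeps (Theorem 5.4). Here we give no bound on the number of subproblems.
- For nonlinear problems with $n\ge2$, repeating a fixed list gives local quadratic convergence. From every trajectory in a neighbourhood of the solution, depending on $h$, some list of $O(h^{-(2n+1)})$ subproblems gives the solution exactly (Theorem 5.5).

The construction uses the fact that projecting onto a slowly moving subspace transports a vector with almost no loss of norm, so that a closed loop of subspaces produces a rotation. This idea is described by Anandan and Pines [1] for quantum measurements. Slow rotation also underlies the divergent products of projections of Kopecká and Paszkiewicz [8], whose subspaces are built for the purpose. In leapfrog the subspaces are prescribed. We show that, when $n\ge2$, they still generate all rotations of certain spline spaces. Brouwer's theorem then turns approximation into exact termination, and a recursion gives the optimal count.

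Section 2 states the problem and Section 3 describes the algorithm. Section 4 constructs the rotations. Termination and the lower bounds are proved in Section 5, and Section 6 comments on their scope.

## 2 Preliminaries

Consider a single-input system $y^{(n)}=f(t,x)+u$, where $y$ is scalar and $x=(y,\dot y,\ldots,y^{(n-1)})$ is the *state*. Eliminating $u$ from an integral cost gives a problem of the form

$$
\mathrm P:\ \begin{cases}\text{minimize}&\displaystyle\int_0^1L(t,y,\dot y,\ldots,y^{(n)})\,dt\\[1mm] \text{subject to}&x(0)=x_0,\quad x(1)=x_f .\end{cases}
$$

A *feasible trajectory* is a function $y\in H^n(0,1)$ with these end states. Differences of feasible trajectories form the space $H=H^n_0(0,1)$. The following is assumed throughout.

**Assumption 1** *The function $L$ is $C^\infty$, and $y^*$ is a smooth feasible solution of the Euler–Lagrange equation. The second variation at $y^*$,*

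$$
\langle v,w\rangle=\sum_{k,l=0}^n\int_0^1a_{kl}(t)\,v^{(k)}w^{(l)}\,dt, \tag{1}
$$

*satisfies $\langle v,v\rangle\ge\kappa\int_0^1|v^{(n)}|^2dt$ on $H$ for some $\kappa>0$.*

Testing with narrow bumps shows that $a_{nn}\ge\kappa$. We use (1) as the inner product of $H$ and write $\|\cdot\|$ for its norm. The *error* of $y$ is $y-y^*$. The letters $c,C$ denote positive constants which may change from line to line.

Problem (P) is *linear-quadratic* (LQ) if $L$ is a polynomial of degree two in $y,\ldots,y^{(n)}$. The cost of $y$ then exceeds the optimal cost by $\|y-y^*\|^2/2$.

**Example 1 (LTI systems)** In companion form, a controllable single-input time-invariant system reads $u=y^{(n)}+\sum_{k<n}\alpha_ky^{(k)}$. Minimizing $\frac12\int u^2dt$, as in [7, Example 2], is an LQ problem. Coercivity follows from Gronwall's inequality. □

**Example 2 (The van der Pol system)** The problem in [7, Section 6.1] has $n=2$ and
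$$2L=y^2+\dot y^2+\big(\ddot y+y+(y^2-1)\dot y\big)^2 .$$
Here Assumption 1 is the usual second-order sufficient condition at $y^*$. □

For $0\le k<n$ define $g^k_t\in H$ by $\langle g_t^k,v\rangle=v^{(k)}(t)$ for all $v\in H$, and put $g_t=g_t^0$. If $n\ge2$, then $|\dot v(t)-\dot v(s)|\le C|t-s|^{1/2}\|v\|$. Hence in this case

$$
t\mapsto g_t\ \text{ is a } C^1 \text{ curve in } H, \text{ with derivative } g_t^1. \tag{2}
$$

## 3 Leapfrog with Dynamic Partitioning

A *window* is a closed interval $I\subset[0,1]$ of positive length $|I|$. Let $V_I$ consist of the functions in $H$ that vanish outside $I$, and let $P_I$ be the orthogonal projection onto $V_I^\perp$. Thus $P_Iv$ equals $v$ outside $I$. On $I$ it is the solution of the Jacobi equation (the linearized Euler–Lagrange equation) with the same end states as $v$.

The leapfrog step $\Phi_I$ replaces $y$ on $I$ by the optimal trajectory between its states at the ends of $I$. For an LQ problem,

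$$
\Phi_I(y)-y^*=P_I(y-y^*). \tag{3}
$$

For a nonlinear problem we use the local solution, as in [7]. By coercivity, the Jacobi equation on $I$ has no nonzero solution with zero end states. The implicit function theorem therefore gives a unique extremal near $y^*$ for end states near those of $y^*$. It is a weak local minimizer, and it depends smoothly on the end states and the end times. This defines $\Phi_I$ near $y^*$, uniformly over windows whose lengths are bounded below.

An *$h$-schedule*, $0<h\le1$, is a finite list $\sigma=(I_1,\ldots,I_m)$ of windows of length at most $h$. Write
$$|\sigma|=m,\qquad T_\sigma=P_{I_m}\cdots P_{I_1},\qquad \Phi_\sigma=\Phi_{I_m}\circ\cdots\circ\Phi_{I_1}.$$
Schedules allow any placement, insertion or removal of junctions, and any order of the subproblems. Two special kinds will be used.

**Rounds.** A finite set $E\subset(0,1)$ cuts $[0,1]$ into *pieces*. A *round* solves the subproblem on each piece. The corresponding spaces $V_I$ are mutually orthogonal, so the product $\Pi_E$ of their $P_I$ is an orthogonal projection. Its kernel $K_E$ consists of the functions whose state vanishes on $E$, and its range is spanned by the $g_t^k$ with $t\in E$ and $k<n$. In particular $\Pi_\emptyset=0$.

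**Sweeps.** An *$h$-partition* is a sequence $0=t_0<\cdots<t_q=1$ with gaps at most $h/2$. Its *sweep* is the following iteration.

- **Step 0** Set $\hat t_0=0$.
- **Step $i$** ($i=1,\ldots,q-1$) Solve the subproblem on $[\hat t_{i-1},t_{i+1}]$, and let $\hat t_i$ be the midpoint of this window.

This is one leapfrog iteration with midpoints taken in time, as in [7, Section 6.1.1]. By induction $t_i-\hat t_{i-1}\le h/2$, so a sweep is an $h$-schedule.

Finally, write $\Pi=\Pi_{\{1/2\}}$. Let $Rv\in\mathbb R^n$ be the state of $v$ at time $1/2$, and fix a linear map $\iota:\mathbb R^n\to H$ with $R\iota=1$. Then $R\Pi=R$ and $\Pi=\Pi\iota R$.

## 4 Further Definitions and Facts

This section concerns only the inner product (1). It applies to every symmetric coercive form of that type with smooth coefficients.

### 4.1 Continuity and short windows

**Lemma 4.1** *For each $v\in H$, the vector $P_Iv$ depends continuously on the end points of $I$.*

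**Proof.** Let $I_k\to I$ and $v_k=(1-P_{I_k})v$. Any weak limit point $w$ of $v_k$ lies in $V_I$. A test function supported in the interior of $I$ lies in $V_{I_k}$ for large $k$, so it is orthogonal to $v-w$. Hence $w=(1-P_I)v$. Since $\|v_k\|^2=\langle v_k,v\rangle\to\|w\|^2$, the convergence holds in norm. □

The next lemma is the standard partition of unity estimate for Schwarz methods; see Lions [9].

**Lemma 4.2** *Divide each piece of $E$ into $q\ge2$ equal parts, numbering the new points in that piece $1,\ldots,q-1$. Let $E'$ and $E''$ be obtained by adding to $E$ the even and the odd points respectively. Their pieces have length at most $2/q$, and for $m\ge1$*
$$\|(\Pi_{E''}\Pi_{E'})^m-\Pi_E\|\le\exp(-cm\,q^{-2n}).$$
*The constant $c$ depends only on $n$, $\kappa$ and a bound for the $|a_{kl}|$.*

**Proof.** Both $\Pi_{E'}$ and $\Pi_{E''}$ preserve $K_E$ and are the identity on $K_E^\perp$. On a piece of length $\ell$ take a smooth function $\chi$ which is 0 near the even points and 1 near the odd points, with $|\chi^{(k)}|\le C(q/\ell)^k$ for $k\le n$. For $w\in K_E$ we have $\chi w\in K_{E'}$ and $(1-\chi)w\in K_{E''}$. Leibniz's rule and Poincaré's inequality on each piece give $\|(1-\chi)w\|\le Cq^n\|w\|$.

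If in addition $w=\Pi_{E'}w$, then
$$\|w\|^2=\langle w,(1-\chi)w\rangle\le Cq^n\|(1-\Pi_{E''})w\|\,\|w\|.$$
Thus $\|\Pi_{E''}w\|^2\le(1-C^{-2}q^{-2n})\|w\|^2$, and the estimate follows. □

Let $\theta$ range over a compact set. Call a family of operators $A(\theta)$ *attainable* if, for every $\epsilon>0$, there are rounds with
$$\sup_\theta\|\Pi_{E_m(\theta)}\cdots\Pi_{E_1(\theta)}-A(\theta)\|\le\epsilon,$$
where each $E_i(\theta)$ consists of a fixed number of distinct points depending continuously on $\theta$. A single operator is regarded as a constant family. Products and uniform limits of attainable families are attainable. By Lemma 4.2, the pieces of all the rounds may be taken as short as we please.

### 4.2 Releasing the derivatives at a junction

For the rest of Section 4 let $n\ge2$. A *configuration* is a tuple $\tau=(\tau_1,\ldots,\tau_N)$ with $0<\tau_1<\cdots<\tau_N<1$. Let $\Lambda_\tau$ be the orthogonal projection onto the $N$-dimensional space
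$$S_\tau=\operatorname{span}\{g_{\tau_1},\ldots,g_{\tau_N}\}.$$
By (2), $\Lambda_\tau$ is $C^1$ in $\tau$. A round holds the whole state fixed at each junction, whereas $\Lambda_\tau$ holds only the value of $y$ fixed. Leapfrog can imitate this, because a very short window around a junction relaxes the derivatives much faster than the value.

Fix $\varphi_k\in C_c^\infty(-1,1)$ with $\varphi_k^{(l)}(0)=\delta_{kl}$ for $0\le k,l<n$. The bumps

$$
s^{n-1/2}\varphi_k\big((t-\tau_i)/s\big) \tag{4}
$$

have norm at most $C$ for small $s$.

**Lemma 4.3** *If $\tau(\theta)$ is a continuous family of configurations, then $\Lambda_{\tau(\theta)}$ is attainable.*

**Proof.** All estimates below are uniform in $\theta$. Write $\Lambda=\Lambda_\tau$, $E=\{\tau_i\}$ and $E_s=\{\tau_i\pm s\}$, with $s$ small. Let $Q$ be the orthogonal projection onto $\bigoplus_iV_{[\tau_i-s,\tau_i+s]}$. The remaining pieces of $E_s$ lie inside pieces of $E$, so
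$$\Pi_E\Pi_{E_s}\Pi_E=\Pi_E-D,\qquad D=\Pi_EQ\Pi_E .$$
We work on the range of $\Pi_E$, where $0\le D\le1$ and $\langle Dw,w\rangle=\|Qw\|^2$.

Write $w=\sum c_{ik}g^k_{\tau_i}$. Testing against (4) gives $\|Qw\|\ge c\,s^{n-1/2-k}|c_{ik}|$. Only the terms with $k\ge1$ contribute to $(1-\Lambda)w$, so

$$
\langle Dw,w\rangle\ge c\,s^{2n-3}\|(1-\Lambda)w\|^2. \tag{5}
$$

Every $v$ in the range of $Q$ satisfies $|v(\tau_i)|\le Cs^{n-1/2}\|v\|$. Therefore

$$
\langle Dw,w\rangle\le Cs^{2n-1}\|w\|^2\qquad(w\in S_\tau). \tag{6}
$$

Put $m=\lceil s^{2-2n}\rceil$ and $B=(1-D)^m$. For $0\le\lambda\le1$,
$$\big(1-(1-\lambda)^m\big)^2\le m\lambda,\qquad \lambda(1-\lambda)^{2m}\le1/m.$$
The first inequality and (6) give $\|B\Lambda-\Lambda\|^2\le Cs$. The second, with (5) applied to $Bw$, gives $\|(1-\Lambda)B\|^2\le Cs$. Since $B$ is self-adjoint, $\|B-\Lambda\|\le C\sqrt s$. Hence $(\Pi_E\Pi_{E_s}\Pi_E)^m\to\Lambda$ as $s\to0$. □

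### 4.3 A cluster of junctions

Put $\nu_i=(1-\Lambda_\tau)g^1_{\tau_i}$. This vector represents the functional $v\mapsto\dot v(\tau_i)$ on $S_\tau^\perp$, the space of functions vanishing at all the $\tau_k$.

We need two classical facts. Let $B_1,\ldots,B_r$ be the B-splines of degree $n-1$ with knots $\xi_1\le\cdots\le\xi_{r+n}$, of multiplicities at most $n$.

**(B1)** They span the compactly supported splines with these knots, and $B_k>0$ on $(\xi_k,\xi_{k+n})$. The integral $\int B_kw^{(n)}$ is a positive multiple of the divided difference of $w$ at $\xi_k,\ldots,\xi_{k+n}$ (Curry and Schoenberg [3]).

**(B2)** For points $s_1<\cdots<s_r$ which are not knots, $\det[B_k(s_l)]\ge0$. The inequality is strict if $B_k(s_k)>0$ for every $k$ (Schoenberg–Whitney and Karlin; see [4]).

**Lemma 4.4** *Let $N\ge2n$ and $\tau_i=1/2+id$ for $i=1,\ldots,N$. For all sufficiently small $d>0$:*

*(a) $\langle\nu_i,\nu_j\rangle\ne0$ whenever $i\ne j$;*

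*(b) $\Lambda_\tau$ is injective on the range of $\Pi$.*

**Proof.** **(a)** Suppose that, for some $i\ne j$, the number $\langle\nu_i,\nu_j\rangle=\dot\nu_i(\tau_j)$ vanishes along a sequence $d\to0$. The bump (4) with $k=1$ and $s=d$ lies in $S_\tau^\perp$, so $\|\nu_i\|\ge cd^{n-3/2}$. Extend $\nu_i$ by zero and put
$$w_d(s)=d^{1/2-n}\,\nu_i(1/2+ds)/\|\nu_i\|.$$
Then $w_d^{(n)}$ is bounded in $L^2(\mathbb R)$, and
$$w_d(1)=\cdots=w_d(N)=0,\qquad \dot w_d(j)=0,\qquad \dot w_d(i)=d^{3/2-n}\|\nu_i\|\ge c .$$
Since $N\ge n$, a subsequence converges weakly in $H^n_{\rm loc}$, and hence in $C^1_{\rm loc}$, to some $w$. This limit has $w^{(n)}\in L^2(\mathbb R)$, vanishes at $1,\ldots,N$, and satisfies $\dot w(j)=0$ and $\dot w(i)\ne0$.

Let $\varphi\in C_c^\infty(\mathbb R)$ vanish at $1,\ldots,N$, with $\dot\varphi(i)=0$. Then $\nu_i$ is orthogonal to $\varphi((t-1/2)/d)$, that is,
$$\sum_{k,l}d^{2n-k-l}\int a_{kl}(1/2+ds)\,w_d^{(k)}(s)\,\varphi^{(l)}(s)\,\mathrm ds=0 .$$
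In the limit, $\int w^{(n)}\varphi^{(n)}=0$. So $w^{(2n)}$ is a linear combination of the point masses at $1,\ldots,N$ and the derivative of the point mass at $i$. In other words, $w^{(n)}$ is a spline of degree $n-1$ with knots $1,\ldots,N$, the knot $i$ being doubled. As it is square integrable, it vanishes outside $[1,N]$. By (B1) it is a combination of the corresponding B-splines $B_1,\ldots,B_r$, where $r=N+1-n$.

Let $\tilde B_1,\ldots,\tilde B_r$ be the B-splines obtained by doubling $j$ instead. The zeros of $w$ and (B1) give $\int\tilde B_lw^{(n)}=0$ for every $l$. The Cauchy–Binet formula reads
$$\det\Big[\int B_k\tilde B_l\Big]=\int_{s_1<\cdots<s_r}\det[B_k(s_l)]\,\det[\tilde B_k(s_l)]\,\mathrm ds_1\cdots \mathrm ds_r .$$
In both knot sequences $\xi_k\in\{k-1,k\}$. Since $n\ge2$, both $B_k$ and $\tilde B_k$ are positive on $(k,k+1)$. By (B2) the integrand is nonnegative almost everywhere, and positive on $\prod_k(k,k+1)$. The matrix on the left is therefore nonsingular, and $w^{(n)}=0$.

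Thus $w$ is a polynomial of degree less than $n$ with $N$ zeros. This contradicts $\dot w(i)\ne0$.

**(b)** Otherwise, along a sequence $d\to0$, there are unit vectors in the range of $\Pi$ vanishing at every $\tau_i$. This range is finite-dimensional, so a subsequence converges in $H$, and hence in $C^{n-1}$, to a unit vector $w=\Pi w$. Rolle's theorem gives $Rw=0$. Then $w=\Pi\iota Rw=0$, a contradiction. □

### 4.4 Rotations

**Lemma 4.5** *Let $\tau$ be as in Lemma 4.4. The family $e^Y\Lambda_\tau$ is attainable when $Y$ ranges over any compact set of skew-adjoint operators on $S_\tau$.*

**Proof.** Write $S=S_\tau$ and $\Lambda=\Lambda_\tau$, and define coordinates on $S$ by $w=\sum c_i(w)g_{\tau_i}$. For $\tau'$ near $\tau$ put $\Gamma_{\tau'}w=\sum c_i(w)g_{\tau_i'}$. Then $S_{\tau'}$ is the graph of
$$X(\tau')=(1-\Lambda)\Gamma_{\tau'}(\Lambda\Gamma_{\tau'})^{-1}:S\to S^\perp .$$
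By (2), $X$ is $C^1$. It vanishes at $\tau$, and its partial derivatives there are $X_iw=c_i(w)\nu_i$. The operators $\Omega_{ij}=X_i^*X_j-X_j^*X_i$ satisfy
$$\langle\Omega_{ij}w,v\rangle=\langle\nu_i,\nu_j\rangle\big(c_i(v)c_j(w)-c_j(v)c_i(w)\big).$$
By Lemma 4.4(a), those with $i<j$ form a basis of the skew-adjoint operators on $S$. Write $-Y=\sum_{i<j}\omega_{ij}\Omega_{ij}$, where each $\omega_{ij}$ is linear in $Y$.

Let $\mathbf e_i$ be the standard basis of $\mathbb R^N$. Let $\gamma$ be the closed polygon that traverses, for each $i<j$ in turn, the rectangle
$$0\to\mathbf e_i\to\mathbf e_i+\omega_{ij}\mathbf e_j\to\omega_{ij}\mathbf e_j\to0 .$$
With $G(z)=\sum z_iX_i$, integration along the edges gives

$$
\oint_\gamma G(z)^*\,G(dz)=\sum_{i<j}\omega_{ij}\Omega_{ij}=-Y. \tag{7}
$$

Divide every edge into $p$ equal parts, obtaining vertices $\gamma_0=0,\gamma_1,\ldots,\gamma_k=0$. These depend continuously on $Y$.

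The orthogonal projection of $w+Xw$ onto the graph of $\tilde X$ is $\tilde w+\tilde X\tilde w$, where
$$\tilde w=w-(1+\tilde X^*\tilde X)^{-1}\tilde X^*(\tilde X-X)w .$$
Also $X(\tau+\delta\gamma_l)=\delta G(\gamma_l)+o(\delta)$. Hence, for fixed $p$ and uniformly in $Y$,
$$\Lambda_{\tau+\delta\gamma_k}\cdots\Lambda_{\tau+\delta\gamma_0}=\big(1-\delta^2A_p+o(\delta^2)\big)\Lambda,\qquad A_p=\sum_{l=1}^kG(\gamma_l)^*G(\gamma_l-\gamma_{l-1}),$$
where the bracket is an operator on $S$. The left side is attainable by Lemma 4.3. Take $\delta=m^{-1/2}$, raise to the power $m$, and let $m\to\infty$. This shows that $e^{-A_p}\Lambda$ is attainable. Finally, $A_p$ is a Riemann sum for (7), so $A_p\to-Y$ uniformly as $p\to\infty$. □

For a contraction $K$ of a Euclidean space $W$, recall the Halmos dilation [6],
$$U(K)=\begin{bmatrix}K&-(1-KK^*)^{1/2}\\(1-K^*K)^{1/2}&K^*\end{bmatrix}.$$
It is an orthogonal operator on $W\oplus W$. By continuity from $K=0$, its determinant is 1.

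**Lemma 4.6** *There are $\rho>0$ and an attainable family $A(\theta)$, indexed by the $n\times n$ matrices with operator norm $\|\theta\|\le\rho$, such that $R\,A(\theta)\,\Pi\iota=\theta$.*

**Proof.** Take $\tau$ from Lemma 4.4 with $N=2n$, and let $W=\Lambda_\tau\Pi H$. By part (b), $\Lambda_\tau\Pi\iota:\mathbb R^n\to W$ is an isomorphism. Identify the orthogonal complement of $W$ in $S_\tau$ isometrically with a second copy of $W$, so that $U(K)$ acts on $S_\tau$.

For $v\in S_\tau$ we have $v\perp W$ if and only if $\Pi v=0$, that is, $Rv=0$. So $R$ vanishes on the second copy and is an isomorphism on the first. Consequently
$$R\,U(K)\Lambda_\tau\,\Pi\iota=(R|_W)\,K\,(\Lambda_\tau\Pi\iota),$$
which is an invertible linear function of $K$. Let $K(\theta)$ be its inverse.

The eigenvalues of $U(0)$ are $\pm\sqrt{-1}$. For small $\theta$, therefore, $U(K(\theta))$ has a real skew-adjoint principal logarithm depending continuously on $\theta$. By Lemma 4.5, $A(\theta)=U(K(\theta))\Lambda_\tau$ is attainable. □

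**Lemma 4.7** *Every linear operator $A$ on $H$ with $\|A\|\le1$ is a strong limit of products of rounds with arbitrarily short pieces.*

**Proof.** Let $\tau'$ be any configuration of $N\ge2n$ points. Join it by a straight segment to a configuration $\tau$ from Lemma 4.4. Divide the segment into $k$ equal steps, and let $Z_k$ be the product of the projections $\Lambda$ at the division points, starting with $\Lambda_{\tau'}$. Consecutive projections differ by at most $C/k$, so
$$\|Z_kw\|^2\ge(1-C^2/k^2)^k\|w\|^2\qquad(w\in S_{\tau'}).$$
A subsequence of $Z_k$ thus converges in norm to an operator $Z$ which maps $S_{\tau'}$ isometrically onto $S_\tau$ and vanishes on $S_{\tau'}^\perp$. Both $Z$ and $Z^*$ are attainable, by Lemma 4.3. Conjugating Lemma 4.5 by $Z$ shows that $U\Lambda_{\tau'}$ is attainable for every rotation $U$ of $S_{\tau'}$.

Now let $\Lambda$ be the projection of any configuration with at least $n$ points, and enlarge that configuration to a configuration $\tau'$ with twice as many points. The Halmos dilation of $\Lambda A\Lambda$ is a rotation $U$ of $S_{\tau'}$ with $\Lambda U\Lambda_{\tau'}\Lambda=\Lambda A\Lambda$. So $\Lambda A\Lambda$ is attainable. Along nested configurations with dense union, $\Lambda\to1$ strongly, and hence $\Lambda A\Lambda\to A$ strongly. □

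For an LQ problem this means that leapfrog can take any feasible trajectory arbitrarily close to any other whose cost is no greater.

## 5 Termination Analysis

### 5.1 A terminating schedule

For a window $J=[\alpha,\alpha+\ell]$, identify $V_J$ with $H$ by the affine change of time. After multiplication by $\ell^{2n-1}$, the inner product of $V_J$ becomes

$$
\sum_{k,l}\ell^{2n-k-l}\int_0^1a_{kl}(\alpha+\ell s)\,v^{(k)}w^{(l)}\,ds. \tag{8}
$$

Under this identification $R$ gives the rescaled state at the midpoint of $J$, and $\Pi=P_{J_-}P_{J_+}$, where $J_\pm$ are the two halves of $J$. To a schedule $\sigma$ with windows in $J$ we attach the $n\times n$ matrix
$$M_J(\sigma)=R\,T_\sigma\,\Pi\iota .$$

**Lemma 5.1** *Let $n\ge2$. There is a constant $C$ with the following property. For every window $J$ and integer $q\ge2$, there are $\rho>0$ and schedules $\sigma(\theta)$, $\|\theta\|\le\rho$, such that*

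$$
\|M_J(\sigma(\theta))-\theta\|\le\rho/2. \tag{9}
$$

*The number of windows is independent of $\theta$ and at most $Cq^{2n+1}$. The windows lie in $J$, have length at most $2|J|/q$, and depend continuously on $\theta$.*

**Proof.** The forms (8) extend continuously, in the norm of bilinear forms, to the compact triangle $\alpha,\ell\ge0$, $\alpha+\ell\le1$. They have uniformly bounded coefficients and the same coercivity constant $\kappa$.

The orthogonal projection onto a fixed closed subspace depends continuously on the form, uniformly in the subspace. Indeed, let $Q,\tilde Q$ be the projections for two forms $a,\tilde a$. Then $w=Qv-\tilde Qv$ satisfies $\tilde a(w,w)=(\tilde a-a)(Qv-v,w)$.

At each point of the triangle, Lemma 4.6 gives some $\rho>0$ and a continuous family of products of rounds whose matrix is within $\rho/8$ of $\theta$. By the preceding paragraph, the same rounds achieve $\rho/4$ on a neighbourhood of that point. Finitely many such neighbourhoods cover the triangle. So the number of rounds, the number of pieces in each round, and $1/\rho$ are bounded independently of $J$.

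Replace each round by its approximation in Lemma 4.2, with $m=\lceil C_1q^{2n}\rceil$. For $C_1$ large enough, independently of $J$ and $q$, the matrix changes by at most $\rho/4$. There are now $O(q^{2n})$ rounds of $O(q)$ windows each. □

**Theorem 5.1** *Let $n\ge2$. There is a constant $C$ such that, for every $h\in(0,1]$, some $h$-schedule satisfies*
$$T_\sigma=0,\qquad|\sigma|\le Ch^{-(2n+1)} .$$
*The schedule depends only on $h$ and the form (1). If (P) is an LQ problem, then $\Phi_\sigma(y)=y^*$ for every feasible $y$.*

**Proof.** We show by induction on $k$ that, if $|J|\le2^kh$, then $P_J=T_\sigma$ for an $h$-schedule of at most $b_k$ windows. Here $b_0=1$ and

$$
b_k=4b_{k-1}+C\,2^{(k+1)(2n+1)}, \tag{10}
$$

with $C$ from Lemma 5.1. The case $k=0$ is immediate.

For $k\ge1$ apply Lemma 5.1 with $q=2^{k+1}$, so that each $\sigma(\theta)$ is an $h$-schedule. The map $\theta\mapsto\theta-M_J(\sigma(\theta))$ is continuous by Lemma 4.1. By (9) it maps the ball $\|\theta\|\le\rho$ into itself. Brouwer's theorem gives a fixed point $\theta_0$, and there $M_J(\sigma(\theta_0))=0$. Since $\Pi=\Pi\iota R$, the operator
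$$P_{J_-}P_{J_+}\;T_{\sigma(\theta_0)}\;P_{J_-}P_{J_+}$$
vanishes on $V_J$. All its windows lie in $J$, so it is the identity on $V_J^\perp$. It therefore equals $P_J$. Replacing the four factors $P_{J_\pm}$ by their schedules completes the induction.

As $4<2^{2n+1}$, (10) gives $b_k=O(2^{k(2n+1)})$. Take $J=[0,1]$, for which $P_J=0$, and the least $k$ with $2^kh\ge1$. The last assertion follows from (3). □

### 5.2 Lower bounds

The next lemma compares a linear quantity with the total decrease of a quadratic one. Paterson et al. [12, Section 5.2] use this device to prove a cubic lower bound for moving mass, which corresponds to the case $n=1$.

**Lemma 5.2** *Let $n\ge1$ and $0\ne e\in H$. There is $c>0$, independent of $h$, such that every $h$-schedule with $|\sigma|\le ch^{-(2n+1)}$ satisfies $\langle T_\sigma e,e\rangle>\|e\|^2/2$.*

**Proof.** Take $\|e\|=1$, and choose $\varphi\in C_c^\infty(0,1)$ with $\|e-\varphi\|\le1/8$. If $v\in V_I$ and $|I|\le h$, then integration by parts and Poincaré's inequality give
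$$|\langle\varphi,v\rangle|\le C\int_I|v|\,dt\le Ch^{n+1/2}\|v\|,$$
with $C$ depending on $\varphi$. Let $v_k\in V_{I_k}$ be the vector subtracted at the $k$th step of the schedule, starting from $e$. By Pythagoras, $\sum\|v_k\|^2\le1$. The Cauchy–Schwarz inequality now gives
$$\langle e-T_\sigma e,e\rangle\le\frac14+\sum_k\langle v_k,\varphi\rangle\le\frac14+Ch^{n+1/2}|\sigma|^{1/2}.$$
This is less than $1/2$ when $c$ is small enough. □

**Theorem 5.2** *Let (P) be an LQ problem and let $y\ne y^*$ be feasible. There is $c>0$, depending on $y$ but not on $h$, such that every $h$-schedule with $\|\Phi_\sigma(y)-y^*\|\le\|y-y^*\|/2$ has more than $ch^{-(2n+1)}$ windows. If $n\ge2$, the shortest $h$-schedule taking $y$ exactly to $y^*$ has $\Theta(h^{-(2n+1)})$ windows.*

**Proof.** Combine (3), Lemma 5.2 and Theorem 5.1. □

For $n=1$, a comparison principle rules out the conclusion of Theorem 5.1.

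**Theorem 5.3** *Let (P) be an LQ problem with $n=1$. For all sufficiently small $h$ and all $0<\epsilon\le1/4$, the shortest $h$-schedule with $\|T_\sigma\|\le\epsilon$ has $\Theta(h^{-3}\log(1/\epsilon))$ windows. The lower bound already holds for the single trajectory $y^*+g_{1/2}$, which no $h$-schedule takes to $y^*$.*

**Proof.** The upper bound is Lemma 4.2 with $E=\emptyset$ and $q=\lceil2/h\rceil$.

For $v\in H$ put $v^-=\max(-v,0)$. Since $n=1$, we have $v^-\in H$ and $\langle v,v^-\rangle=-\|v^-\|^2$. If $v\ge0$ and $w=P_Iv$, then $w^-\in V_I$, so $\langle w,w^-\rangle=0$ and $w\ge0$. Thus $P_I$ preserves the pointwise order. Being self-adjoint, it also preserves the cone
$$\mathcal C=\{w\in H:\langle w,v\rangle\ge0\text{ for all }v\ge0\}.$$
For $w\in\mathcal C$ and $v=w-P_Iw$ we have $v^-\in V_I$, so $\langle v,v^-\rangle=\langle w,v^-\rangle\ge0$. Hence $P_Iw\le w$. Taking $I=[0,1]$ also shows that $w\ge0$.

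The function $g=g_{1/2}$ lies in $\mathcal C$ and spans the range of $\Pi$. Let $m=\lfloor ch^{-3}\rfloor$, with $c$ from Lemma 5.2 for $e=g$, and take $h$ so small that $m\ge1$. If $|\sigma|\le m$, then
$$T_\sigma g\ \ge\ \Pi T_\sigma g=\frac{\langle T_\sigma g,g\rangle}{\|g\|^2}\,g\ \ge\ \frac g2 .$$
Splitting a general schedule into blocks of at most $m$ windows gives $T_\sigma g\ge2^{-\lceil|\sigma|/m\rceil}g$. Evaluating at $1/2$ is the same as pairing with $g$, so
$$\|T_\sigma g\|\ge2^{-\lceil|\sigma|/m\rceil}\|g\|>0.$$
For $\epsilon\le1/4$, the inequality $\|T_\sigma g\|\le\epsilon\|g\|$ therefore forces $|\sigma|\ge(m/2)\log_2(1/\epsilon)$. □

### 5.3 Termination with ordinary sweeps

The schedule in Theorem 5.1 does not visit its windows in cyclic order. We now show that termination does not depend on this freedom. Let $F_{\mathbf t}$ be the operator $T_\sigma$ for the sweep of an $h$-partition $\mathbf t$. It has finite rank, since its range consists of piecewise solutions of the Jacobi equation with fixed break points. For fixed $q$ the $h$-partitions form a convex set, on which $F_{\mathbf t}$ is strongly continuous by Lemma 4.1.

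**Lemma 5.3** *Suppose that the pieces of $E$ have length at most $h/2$. For all large $q$ there are $h$-partitions $\mathbf t(q)$ with $q$ subdivisions such that $F_{\mathbf t(q)}\to\Pi_E$ strongly as $q\to\infty$.*

**Proof.** Let $E=\{\tau_1<\cdots<\tau_N\}$. First allow coincident junctions, and place $m_i$ of them at $\tau_i$, where $\sum m_i=q-1$ and every $m_i\to\infty$. All windows of the sweep still have positive length. Those ending at $\tau_i$ are nested, so only the first of them has any effect. Each is half as long as the one before. The operator of the sweep is therefore
$$P_{[\tau_N-\epsilon_N,\,1]}\cdots P_{[\tau_1-\epsilon_1,\,\tau_2]}\,P_{[0,\tau_1]},\qquad0<\epsilon_i\le2^{1-m_i}.$$
By Lemma 4.1 it tends strongly to $\Pi_E$.

To separate the junctions, move this partition slightly towards the uniform partition with $q$ subdivisions. This gives an $h$-partition when $q\ge2/h$. Since $H$ is separable, Lemma 4.1 allows the displacements to be chosen so small that the strong limit is unchanged. □

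**Theorem 5.4** *Let (P) be an LQ problem with $n\ge2$. For every $h\in(0,1]$ there is a finite list of $h$-partitions such that one sweep on each, in order, takes every feasible trajectory to $y^*$.*

**Proof.** Among all nonempty products of operators $F_{\mathbf t}$, choose one, $A$, of least rank $r$. Suppose that $r>0$. Write $A=\sum_{k=1}^r\langle\cdot,v_k\rangle w_k$, where the $v_k$ are linearly independent and so are the $w_k$. For an operator $X$ put
$$\Delta(X)=\det[\langle Xw_l,v_k\rangle].$$
If $\Delta(X)=0$, then $AXA$ has rank less than $r$.

The matrix $[\langle Xw_l,v_k\rangle]$ can be prescribed arbitrarily by a bounded operator $X$. After scaling, $\Delta$ takes both signs on contractions. By Lemma 4.7 it takes opposite signs on two products of rounds with pieces of length at most $h/2$. Since rounds are idempotent, we may give these products the same number $m$ of factors. By Lemma 5.3, for a sufficiently large common $q$, it takes opposite signs on two products of $m$ sweeps with $q$ subdivisions each.

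The lists of $m$ such partitions form a convex set, and $\Delta$ is continuous on it. Hence $\Delta(X)=0$ for some product $X$ of sweeps. Then $AXA$ contradicts the choice of $A$. So $A=0$. □

### 5.4 Nonlinear problems

Write $|v|_\infty=\max_{k<n}\max_t|v^{(k)}(t)|$ for the uniform norm of the state.

**Lemma 5.4** *Consider schedules with at most $m$ windows, each of length at least $\ell>0$. There is $C=C(m,\ell)$ such that, for small $\eta$ and feasible $y,\tilde y$ within distance $\eta$ of $y^*$ in $|\cdot|_\infty$,*

$$
|\Phi_\sigma(y)-\Phi_\sigma(\tilde y)-T_\sigma(y-\tilde y)|_\infty\le C\eta\,|y-\tilde y|_\infty . \tag{11}
$$

*Moreover $|T_\sigma v|_\infty\le C|v|_\infty$, and $\Phi_\sigma(y)$ is continuous in this norm as a function of $y$ and the windows.*

**Proof.** For a single window $I$, the expression on the left of (11) vanishes outside $I$. On $I$, the local extremal is a smooth function of its end states, and its derivative at $y^*$ is the solution operator of the Jacobi equation. The mean value inequality gives (11). The bound on $P_I$ and the continuity follow from the same smooth dependence, since the inserted piece matches the state of $y$ at both ends. The constants are uniform because the windows with $|I|\ge\ell$ form a compact set. Every $\Phi_I$ fixes $y^*$, so the general case follows by composition. □

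**Theorem 5.5** *Let $n\ge2$. There is a constant $C$ such that, for every $h\in(0,1]$, the following hold for some $\eta_h,C_h>0$ and all feasible $y$ with $|y-y^*|_\infty\le\eta_h$.*

*(a) The schedule $\sigma$ of Theorem 5.1 satisfies $|\Phi_\sigma(y)-y^*|_\infty\le C_h|y-y^*|_\infty^2$.*

*(b) There is an $h$-schedule $\sigma_y$ with $|\sigma_y|\le Ch^{-(2n+1)}$ and $\Phi_{\sigma_y}(y)=y^*$.*

**Proof.** **(a)** Apply (11) with $\tilde y=y^*$ and $T_\sigma=0$.

**(b)** We prove the following by induction on $k$. If $|J|\le2^kh$ and $\eta=|y-y^*|_\infty$ is small enough, then some $h$-schedule of at most $b_k$ windows takes $y$ to $\Phi_J(y)$. Here $b_k$ is given by (10). The case $k=0$ is immediate. In the induction step, constants may depend on $J$, $k$ and $h$, and all trajectories that occur are within $C\eta$ of $y^*$.

Put $\tilde y=\Phi_J(y)$ and $y_1=\Phi_{J_-}\Phi_{J_+}(y)$. Let $e=y_1-\tilde y\in V_J$ and $z=Re$. By local uniqueness, $\tilde y$ is fixed by each of the steps inside $J$ used below, and $y_1$ is fixed by $\Phi_{J_\pm}$. So (11) gives $|e-\Pi e|_\infty\le C\eta|e|_\infty$. Since $\Pi e=\Pi\iota z$, for small $\eta$ we obtain

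$$
|e|_\infty\le C|z|,\qquad|e-\Pi\iota z|_\infty\le C\eta|z|. \tag{12}
$$

If $z=0$, then $y_1=\tilde y$ already.

Otherwise take the family of Lemma 5.1 with $q=2^{k+1}$. For $\zeta\in\mathbb R^n$ with $|\zeta|\le\rho$, put $\theta=\zeta z^T/|z|$ and
$$\Psi(\zeta)=R\big(\Phi_{\sigma(\theta)}(y_1)-\tilde y\big)/|z| .$$
The map $\Psi$ is continuous. By (11) and (12), it differs from $M_J(\sigma(\theta))z/|z|$ by at most $C\eta$. Since $\theta z/|z|=\zeta$, (9) gives
$$|\Psi(\zeta)-\zeta|\le\rho/2+C\eta\le\rho$$
for small $\eta$. Brouwer's theorem, applied to $\zeta-\Psi(\zeta)$, gives a zero of $\Psi$.

At this zero, $\Phi_{\sigma(\theta)}(y_1)$ agrees with $\tilde y$ outside $J$ and has the same state at the ends and the midpoint of $J$. Applying $\Phi_{J_-}\Phi_{J_+}$ once more therefore yields $\tilde y$.

By the induction hypothesis, each of the at most four steps $\Phi_{J_\pm}$ can be carried out exactly by an $h$-schedule of at most $b_{k-1}$ windows. This completes the induction. Now take $J=[0,1]$, for which $\Phi_J(y)=y^*$, and the least $k$ with $2^kh\ge1$. □

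In particular, for the van der Pol problem, suppose that the states in a run of leapfrog converge uniformly to a solution satisfying Assumption 1. Then the run can be stopped at a finite stage and completed exactly, using only subproblems of duration at most $h$.

## 6 Further Comments

For the LQ problems considered here, Theorems 5.1–5.3 give the order of the best worst-case performance of any dynamic partitioning. For small $h$, the number of subproblems needed to reduce the error by a factor $\epsilon\le1/4$ is
$$\Theta\big(h^{-3}\log(1/\epsilon)\big)\ \text{ if }n=1,\qquad\Theta\big(h^{-(2n+1)}\big)\ \text{ if }n\ge2,$$
and the second estimate holds uniformly down to $\epsilon=0$.

These counts assume exact solution of the subproblems and do not include the work of finding the schedule. The terminating schedules come from fixed-point and intermediate-value arguments, and their constants have not been estimated, so we make no claim of practical efficiency. Systems with several inputs, bounded controls or free terminal time are not covered. Nor do we decide whether termination is possible when the junctions may be moved only within the sweeps, with no repartitioning between them.
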